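\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Wb}{\overline W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{\bf Stochastic $H_\infty$ Control with Markovian Regime Switching under Randomly Delayed State Information: An Exact Riccati Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We determine the optimal $H_\infty$ attenuation level of a linear It\^o system with Markovian regime switching when the state reaches the controller with a regime-dependent delay. The regime and one Brownian motion are observed at once, a second Brownian motion is hidden, and the past of the state is delivered without measurement noise after a positive latency. The state, the control and the disturbance may enter both diffusion terms. We assume continuous coefficients and a nonnegative quadratic cost with positive definite control weight. On a finite horizon, some causal strategy has gain less than $\gamma$ if and only if a system of Riccati equations, indexed by the age of the undelivered data, has a regular solution. Necessity holds for nonlinear strategies, and even for strategies that know the policy of the disturbance up to the current time. Sufficiency is achieved by an explicit linear predictor that uses only the observed signals and the delivered states. For constant coefficients, the optimal infinite-horizon level is characterized by a finite-dimensional two-point boundary value problem. Two scalar examples give a closed-form delay margin and show that designing for the largest latency can be arbitrarily conservative.

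\section{Introduction}

The $H_\infty$ problem asks how far feedback can reduce the energy gain from an unknown disturbance to a regulated output. Its connection with soft-constrained zero-sum games is developed in Ba\c sar and Bernhard \cite{BB}. Pan and Ba\c sar \cite{PB} treated Markov jump systems. Hinrichsen and Pritchard \cite{HP} and Ugrinovskii \cite{U} treated multiplicative noise, and Dragan et al.\ \cite{DMS} combine the two effects. The Riccati equations of stochastic \emph{linear-quadratic} (LQ) zero-sum games with complete information were studied by Yu \cite{Yu} and Sun \cite{Sun}.

Xiang and Shi \cite{XS} recently considered a controller that observes the regime $\alpha$ and a Brownian motion $W$, while the disturbance also observes a second Brownian motion $\Wb$. Assuming that two Riccati equations are solvable, they obtained a saddle point and an $H_\infty$ bound. Their control is a feedback of the conditional mean of the state, which depends on the conditional mean of the unknown disturbance. Moreover, because $\Wb$ stays hidden forever, no strategy in their model improves on the gain of the uncontrolled system (Corollary \ref{cor}). This raises the question of how much attenuation is possible when the missing information does arrive, but late, and of how to attain it from measured quantities.

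For deterministic systems with a constant delay the answer is known. Nagpal and Ravi \cite{NR}, Tadmor \cite{T}, Meinsma and Zwart \cite{MZ} and Mirkin \cite{M} gave exact conditions, in which a Riccati equation must remain solvable across the delay interval. For It\^o systems with a constant input delay and no disturbance, Zhang and Xu \cite{ZX} solved the LQ and stabilization problems. With multiplicative noise, delay and a disturbance together, the results known to us are sufficient conditions; see Gershon and Shaked \cite{GS}. Markovian delays and losses have been studied in discrete time for controllers of a prescribed structure \cite{SS,XHH,ZSCH}. We know of no exact $H_\infty$ criterion over all causal controllers for continuous-time It\^o systems with delay, even when the delay is constant.

We keep the homogeneous dynamics of \cite{XS} and let the state be delivered with latency $h_i>0$ in regime $i$. Each undelivered piece of the state receives its own Riccati matrix, which depends on its age. Until delivery this matrix follows the Riccati equation of the uncontrolled system, and on delivery it becomes the Riccati matrix of the game. The matrix of age zero is the weight of the hidden noise in all of these equations. The two equations of \cite{XS} are the case in which nothing is delivered before the terminal time.

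Several ingredients are borrowed. Worst-case prediction is the certainty equivalence idea of \cite{BB}. Testing a controller while it is still idle is standard in the deterministic theory of delay. A self-consistent weight for the hidden noise appears in \cite{ZX} for the disturbance-free problem. Continuing a Riccati solution by a priori bounds follows \cite{Sun}. The additional work lies in a storage functional and a predictor that remain exact when the coefficients and the delivery times are random, and in a lower bound valid for every causal strategy.

Under (H1)--(H2) below, the contributions are as follows.

(1) On a finite horizon, solvability of the age-indexed Riccati system is necessary and sufficient for a gain less than $\gamma$ (Theorem \ref{main}).

(2) A linear feedback of the delivered states attains every such level and is a saddle-point strategy of the soft-constrained game (Theorems \ref{saddle} and \ref{main}). Nonlinearity and causal knowledge of the disturbance policy therefore do not lower the optimal level.

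(3) For constant coefficients, the optimal infinite-horizon level is given by a stationary version of the system. If the cost is positive definite in the state and the control, the resulting loop is internally stable in the $L^2$ sense (Theorem \ref{infinite}). With one regime and no observed noise, this solves the state-feedback $H_\infty$ problem for It\^o systems with input delay.

Section 2 formulates the problem. Section 3 derives a constraint on attainable attenuation levels. Section 4 solves the finite-horizon problem, and Section 5 the infinite-horizon problem. Section 6 contains the examples, and Section 7 concludes.

\section{Preliminaries and problem formulation}

Let $W$ and $\Wb$ be scalar Brownian motions. Let $\alpha$ be an irreducible Markov chain on $\{1,\dots,D\}$ with generator $(\lambda_{ij})$ and a fixed initial state. The three processes are independent and generate the augmented filtration $\mathbb F=\{\F_t\}$. We write $N[z]=\langle Nz,z\rangle$ for a symmetric matrix $N$, and $\|\cdot\|$ for the norm of $L^2(dt\times d\mathbb P)$. The letter $\kappa$ denotes a constant that may change from line to line.

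Let $z=(x,u,v)$ collect the state $x\in\mathbb R^n$, the control $u$ and the disturbance $v$. The system is
\begin{equation}\label{state}
dx=Fz\,dt+Kz\,dW+\bar Kz\,d\Wb,\qquad x(s)=\xi\in L^2(\F_s),
\end{equation}
where $F=(A\ B_1\ B_2)$, $K=(C\ D_1\ D_2)$ and $\bar K=(\bar C\ \bar D_1\ \bar D_2)$ are evaluated at $(t,\alpha(t))$. The costs are
\[
J(s,\xi;u,v)=\E\Big\{G_{\alpha(T)}[x(T)]+\int_s^TM(t,\alpha(t))[z(t)]\,dt\Big\},\qquad J_\gamma=J-\gamma^2\|v\|^2 .
\]
Denote the $(u,x)$, $(u,u)$ and $(v,v)$ blocks of $M$ by $S_1$, $R_1$ and $R_2$. We assume throughout:

\medskip
\noindent{\bf (H1)} $F,K,\bar K,M$ are deterministic and continuous in $t$ for each regime.

\noindent{\bf (H2)} $G_i\ge0$, $M(t,i)\ge0$ and $R_1(t,i)>0$ for all $t$ and $i$.
\medskip

\noindent In particular, $J^{1/2}$ is a seminorm in $(\xi,u,v)$.

Fix latencies $h_i\in(0,\infty)$, with minimum $\underline h$ and maximum $\bar h$. While the regime is $i$, all data of age at least $h_i$ are delivered, including any backlog. The time stamp of the freshest delivered datum is $\ell(t)=\ell_0(t)$, where
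\[
\ell_s(t)=\sup_{s\le t'\le t}\big(t'-h_{\alpha(t')}\big),\qquad\text{so that}\qquad t-h_{\alpha(t)}\le\ell_s(t)\le t-\underline h .
\]
A negative stamp means that nothing has arrived. The largest information we allow the controller is
\[
\mathcal G_t=\sigma\big\{\alpha(t'),\,W(t'),\,\Wb(t'\wedge\ell(t)^+):t'\le t\big\}.
\]
Let $\U$ and $\mathcal V$ be the spaces of square-integrable controls and disturbances that are progressively measurable for $\{\mathcal G_t\}$ and $\mathbb F$, respectively.

\begin{definition}
A \emph{strategy} is a map $\beta:\mathcal V\to\U$ such that, for every $t$, $v=v'$ a.e.\ on $[0,t]\times\Omega$ implies $\beta(v)=\beta(v')$ a.e.\ on $[0,t]\times\Omega$. Its \emph{gain} is the least $g\ge0$ such that
\[
J(0,0;\beta(v),v)\le g^2\|v\|^2\qquad\text{for all }v\in\mathcal V,
\]
and is $\infty$ if there is no such $g$. The \emph{optimal level} $\gamma^*$ is the infimum of the gains of all strategies.
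\end{definition}

\begin{remark}
Any rule that computes a square-integrable $u(t)$ from $(\alpha,W)$ on $[0,t]$ and $x$ on $[0,\ell(t)]$ defines a strategy, since the loop can be solved on successive intervals of length $\underline h$. The class of strategies is much larger, because $\beta$ receives $v$ as a random process. For instance, it may use $\E[x(t)\mid\mathcal G_t]$ and $\E[v(t)\mid\mathcal G_t]$, as the strategies in \cite{XS} do. We prove necessity for the large class and sufficiency within the small one.
\end{remark}

\noindent{\bf Problem (R-D).} Given $\gamma>0$, decide whether $\gamma^*<\gamma$. If so, find a feedback of $\alpha$, $W$ and the delivered states whose gain is less than $\gamma$.

\section{The disturbance attenuation parameter}

The disturbance can conceal an attack by multiplying it by a sign that the controller has not yet learned. A strategy of gain $g$ must therefore be able to meet that gain while remaining idle until the sign is delivered.

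\begin{lemma}\label{sign}
Let a strategy have gain $g<\infty$, and let $0\le r_0<s'<T$. Let $\F'$ be generated by $\alpha$, $W$ and the increments of $\Wb$ outside $[r_0,s']$. If $v\in\mathcal V$ is $\F'$-measurable and vanishes on $[0,s']$, then there is $u\in\U$ that vanishes whenever $t\le s'$ or $\ell(t)\le r_0$, and satisfies $J(0,0;u,v)\le g^2\|v\|^2$.
\end{lemma}

\begin{proof}
Call the strategy $\beta$. Since $J(0,0;\beta(0),0)=0$ and $M\ge0$, the corresponding trajectory satisfies $Mz=0$. Hence $\beta(0)=-R_1^{-1}S_1x$, and \eqref{state} gives $x=0$ and $\beta(0)=0$.

Let $\varsigma=\operatorname{sgn}(\Wb(s')-\Wb(r_0))$, and let $z^\circ=(x^\circ,\beta(\varsigma v),\varsigma v)$ be the trajectory from $x^\circ(0)=0$. By causality it vanishes on $[0,s']$. Put
\[
z=(x,u,v)=\E[\varsigma z^\circ\mid\F'].
\]
The sign $\varsigma$ is $\F_{s'}$-measurable, and conditioning on $\F'$ integrates out only increments before $s'$. Both operations commute with the integrals in \eqref{state} over $[s',t]$. Thus $z$ is again a trajectory, and Jensen's inequality gives
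\[
J(0,0;u,v)\le J(0,0;\beta(\varsigma v),\varsigma v)\le g^2\|v\|^2 .
\]
Given $\alpha$, the variable $\beta(\varsigma v)(t)$ is a function of $W$ up to time $t$ and of $\Wb$ up to time $\ell(t)^+$. The same is then true of $u(t)$, so $u\in\U$. If $\ell(t)\le r_0$, this function does not involve the increments over $[r_0,s']$. Since $\E\varsigma=0$, we get $u(t)=0$.
\end{proof}

\section{Robust $H_\infty$ control of Problem (R-D)}

\subsection{The Riccati system}

For $D$-tuples $Y$ and $X$ of symmetric $n\times n$ matrices, define
\begin{align*}
\cL_i(Y)[z]&=2\langle Y_ix,Fz\rangle+Y_i[Kz]+\sum_j\lambda_{ij}Y_j[x],\\
H_i(Y,X)[z]&=\cL_i(Y)[z]+X_i[\bar Kz]+M[z]-\gamma^2|v|^2 ,
\end{align*}
with coefficients evaluated at $(t,i)$. Partition $H_i$ according to $z=(x,u,v)$:
\[
H_i=\begin{pmatrix}\mathcal Q&\cS_1^\top&\cS_2^\top\\ \cS_1&\R_{11}&\R_{12}\\ \cS_2&\R_{12}^\top&\R_{22}\end{pmatrix}
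=\begin{pmatrix}\mathcal Q&\cS^\top\\ \cS&\R\end{pmatrix}.
\]
In particular,
\begin{equation}\label{blocks}
\R_{11}=R_1+D_1^\top Y_iD_1+\bar D_1^\top X_i\bar D_1,\qquad
\R_{22}=R_2-\gamma^2I+D_2^\top Y_iD_2+\bar D_2^\top X_i\bar D_2 .
\end{equation}
Set
\[
\Phi_i^0=\mathcal Q-\cS_2^\top\R_{22}^{-1}\cS_2,\quad \Theta^0=-\R_{22}^{-1}\cS_2,\qquad
\Phi_i=\mathcal Q-\cS^\top\R^{-1}\cS,\quad \Theta=\binom{\Theta_1}{\Theta_2}=-\R^{-1}\cS .
\]
If $\R_{22}<0<\R_{11}$, then $\R$ is invertible and
\begin{equation}\label{minmax}
\Phi_i[\xi]=\min_u\max_vH_i[\xi,u,v]\le\max_vH_i[\xi,0,v]=\Phi^0_i[\xi].
\end{equation}

The unknowns are $D$-tuples $P(t)$ and $\Pi(t,r)$, where $r\le t$ is a time stamp:
\begin{equation}\label{Ric}
\left\{\begin{aligned}
&\dot P_i(t)+\Phi_i(P(t),X(t))=0,\\
&\partial_t\Pi_i(t,r)+\Phi_i^0(\Pi(t,r),X(t))=0&&\text{if }0\le t-r<h_i,\\
&\Pi_i(t,r)=P_i(t)&&\text{if }t-r\ge h_i,\\
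&X(t)=\Pi(t,t),\qquad P(T)=\Pi(T,r)=G .
\end{aligned}\right.
\end{equation}

\begin{definition}
A continuous solution of \eqref{Ric} for $t\in[s,T]$ is \emph{regular} if $\R_{11}(P(t),X(t))>0$ and $\R_{22}(\Pi(t,r),X(t))<0$ for all $t\in[s,T]$, all $r\le t$ and all regimes.
\end{definition}

Since $\Pi(t,r)=P(t)$ for $r\le t-\bar h$, these inequalities are uniform and include $\R_{22}(P,X)<0$. We write $\Pi(t,-\infty)=P(t)$. Below, $\Theta,\cS_1,\R,\R_{11},\R_{12}$ without arguments are evaluated at $(P(t),X(t))$. The matrices $\Theta^0(r)$ and $\R_{22}(r)$ are evaluated at $(\Pi(t,r),X(t))$. Time and regime are often suppressed.

\begin{lemma}\label{Lam}
For a regular solution, $\Pi$ is Lipschitz in $r$. Let $\Lambda=\partial_r\Pi$. For all but finitely many $r$, the component $\Lambda_i(t,r)$ vanishes for $t>r+h_i$ and satisfies
\begin{equation}\label{Lameq}
-\partial_t\Lambda_i[\xi]=\cL_i(\Lambda)[\xi,0,\Theta^0(r)\xi]\qquad\text{for a.e. }t<(r+h_i)\wedge T .
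\end{equation}
Its terminal value is $0$ if $r+h_i>T$. Otherwise its left limit at $t=r+h_i$ is
\begin{equation}\label{Lambd}
\Lambda_i(t,r)=\Phi_i^0(\Pi(t,r),X(t))-\Phi_i(P(t),X(t)).
\end{equation}
Moreover, $\Lambda\ge0$ and $P(t)\le\Pi(t,r)\le X(t)$.
\end{lemma}

\begin{proof}
With $e_i=(r+h_i)\wedge T$ and $t\le e_i$,
\[
\Pi_i(t,r)=P_i(e_i)+\int_t^{e_i}\Phi_i^0(\Pi(t',r),X(t'))\,dt' .
\]
Gronwall's inequality shows that $\Pi$ is Lipschitz in $r$. Away from the points $r=T-h_j$, this is a finite succession of ordinary differential equations. They are smooth in the unknown, and their end times and terminal values are $C^1$ in $r$. Differentiating in $r$ gives \eqref{Lameq} and \eqref{Lambd}.

We use the following positivity property. Suppose that $Y\ge0$ at the right end of an interval, that some components of $Y$ vanish on the interval, and that the others satisfy $-\dot Y_i[\xi]\ge\cL_i(Y)[\xi,0,\Xi_i\xi]$ for bounded matrices $\Xi_i$. Then $Y\ge0$ on the interval. To see this, apply It\^o's formula to $Y_\alpha[x]$ along $dx=(A+B_2\Xi)x\,dt+(C+D_2\Xi)x\,dW$, stopped when $\alpha$ enters a vanishing component.

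By \eqref{minmax}, $Y=\Pi(\cdot,r)-P$ satisfies this inequality with $\Xi=\Theta^0(P,X)$. Working backward through the intervals between the times $r+h_i$ gives $\Pi\ge P$. At $t=r+h_i$ we have $\Pi_i=P_i$, so the right side of \eqref{Lambd} equals
\[
\sum_{j\ne i}\lambda_{ij}(\Pi_j-P_j)+\Phi_i^0(P,X)-\Phi_i(P,X)\ge0 .
\]
The same property applied to \eqref{Lameq} gives $\Lambda\ge0$, and hence $\Pi\le X$.
\end{proof}

\subsection{The predictor and the saddle point}

Fix a regular solution on $[s,T]$, an initial state $\xi\in L^2(\F_s)$, and a stamp $r_0\in[-\infty,s]$ for that state. We extend the state to the past by
\[
x(r)=\xi\,\mathbf 1_{\{r\ge r_0\}},\qquad r\le s .
\]
In this subsection $\ell$ stands for $\ell_s(t)$. Let $\U_{s,r_0}$ consist of the square-integrable controls on $[s,T]$ that are progressively measurable for $\{\mathcal G_t\vee\F_s\}$ and vanish while $\ell<r_0$. For $s=0$, the choice $r_0=-\infty$ means that $\xi$ is known at once. The choice $r_0=0$ means that the controller rests until $\xi$ is delivered.

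To each stamp $r$ we attach a predictor $\hat x^r$. It is defined for those $t\ge r\vee s$ at which $\ell\le r$, by
\begin{equation}\label{pred}
\left\{\begin{aligned}
&d\hat x^r=F\hat z^r\,dt+K\hat z^r\,dW,\qquad \hat x^r(r\vee s)=x(r),\qquad \hat z^r=(\hat x^r,u,\hat v^r),\\
&\hat v^r=\Theta_2\hat x^\ell+\Theta^0(r)\hat x^r-\Theta^0(\ell)\hat x^\ell-\int_\ell^r\partial_b\Theta^0(b)\,\hat x^b\,db .
\end{aligned}\right.
\end{equation}
The \emph{predictor feedback} is
\begin{equation}\label{fb}
u(t)=\Theta_1(t,\alpha(t))\,\hat x^{\ell}(t).
\end{equation}
For general inputs we put $\tilde u=u-\Theta_1\hat x^\ell$ and $\tilde v(t)=v(t)-\hat v^t(t)$.

We record three properties of this system.

\emph{Well-posedness.} For a fixed path of $\alpha$, the function $\ell$ is deterministic, and \eqref{state}, \eqref{pred} form a linear Volterra system with bounded coefficients. Picard iteration in the norm $(\E\sup_t|x|^2+\sup_r\E\sup_t|\hat x^r|^2)^{1/2}$ gives a unique solution. It is bounded linearly by the data, with a constant independent of the path. The same holds when $\tilde u$ is prescribed in place of $u$, or $\tilde v$ in place of $v$, or both. We use jointly measurable versions of the stochastic integrals \cite{SY}. The value $\hat x^r(t)$ depends on $\alpha$ only through its path on $[0,t)$.

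\emph{Implementability.} The predictors with stamps at most $\ell$, up to time $t$, form a closed subsystem. Its inputs are $\alpha,W,u$ on $[s,t]$ and the states $x(b)$ with $b\le\ell$. Hence \eqref{fb} is a linear function of the delivered states, with coefficients depending on the observed paths of $\alpha$ and $W$. In an implementation, each predictor is run over the stored paths when its stamp arrives.

\emph{Admissibility.} Predictors with stamps below $r_0$ start at zero and stay there while $u=0$. Together with the previous property, this shows that \eqref{fb} produces a control in $\U_{s,r_0}$. It also shows that $u\in\U_{s,r_0}$ implies $\tilde u\in\U_{s,r_0}$.

\medskip
Define the errors $\eps^r=x-\hat x^r$ and $\nu^r=v-\hat v^r$, and put $\zeta^r=(\eps^r,0,\nu^r)$. Then
\begin{equation}\label{err}
d\eps^r=F\zeta^r\,dt+K\zeta^r\,dW+\bar Kz\,d\Wb .
\end{equation}
Let $\mu^r=\nu^r-\Theta^0(r)\eps^r$. By \eqref{pred},
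\[
\mu^r=v-\Theta_2\hat x^\ell+\Theta^0(\ell)\hat x^\ell+\int_\ell^r\partial_b\Theta^0(b)\hat x^b\,db-\Theta^0(r)x .
\]
So $\mu^r$ is absolutely continuous in $r$, with $\partial_r\mu^r=-\partial_r\Theta^0(r)\,\eps^r$. Also $\mu^t=\tilde v$, because $\eps^t(t)=0$. Consequently
\begin{equation}\label{nu}
\nu^r=\tilde v+\Theta^0(r)\eps^r+\int_r^t\partial_b\Theta^0(b)\,\eps^b\,db .
\end{equation}
The storage functional is $V(t)=V_{\alpha(t)}(t)$, where
\begin{equation}\label{V}
V_j(t)=P_j(t)[x]+\big(\Pi_j(t,\ell)-P_j(t)\big)[\eps^\ell]+\int_\ell^t\Lambda_j(t,r)[\eps^r]\,dr .
\end{equation}

\begin{lemma}\label{ident}
For $u\in\U_{s,r_0}$, any disturbance $v$ and any $t_1\in[s,T]$,
\begin{multline}\label{id}
\E V(t_1)+\E\int_s^{t_1}\big(M[z]-\gamma^2|v|^2\big)dt=\E\,\Pi_{\alpha(s)}(s,r_0)[\xi]\\
+\E\int_s^{t_1}\Big(\R_{11}[\tilde u]+2\langle\tilde u,\cS_1\eps^\ell+\R_{12}\nu^\ell\rangle+\R_{22}(X,X)[\tilde v]\Big)dt .
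\end{multline}
For $t_1=T$ the left side is $J_\gamma(s,\xi;u,v)$.
\end{lemma}

\begin{proof}
At time $s$ we have $\ell=s-h_{\alpha(s)}$ and $\eps^r=\xi\mathbf 1_{\{r<r_0\}}$, so $V(s)=\Pi_{\alpha(s)}(s,r_0)[\xi]$. At time $T$ we have $V(T)=G_{\alpha(T)}[x(T)]$. Put
\[
N^P=H(P,X)-\diag(\Phi(P,X),0,0),\qquad N(r)=H(\Pi(t,r),X)-\diag(\Phi^0(\Pi(t,r),X),0,0).
\]
Completing squares gives
\begin{equation}\label{sq}
N^P[z]=\R\big[(u,v)-\Theta x\big],\qquad N(r)[\eps,0,\nu]=\R_{22}(r)\big[\nu-\Theta^0(r)\eps\big].
\end{equation}
By \eqref{Lameq}, $\partial_rN(r)=\cL(\Lambda)+\diag(\partial_t\Lambda,0,0)$ for a.e.\ $r\in(\ell,t)$.

\emph{Step 1.} We show that the left side of \eqref{id} equals $\E V(s)+\E\int_s^{t_1}\Gamma\,dt$, where
\begin{equation}\label{Gam}
\Gamma=N^P[z]+\big(N(\ell)-N^P\big)[\zeta^\ell]+\int_\ell^t\big(\partial_rN(r)\big)[\zeta^r]\,dr .
\end{equation}

At a jump of $\alpha$ to $j$, the stamp changes from $\ell$ to $\ell\vee(t-h_j)$. This change does not affect $V_j$, because $\Pi_j(t,r)=P_j(t)$ for $r\le t-h_j$. The jump of $V$ from regime $i$ to regime $j$ is therefore $V_j-V_i$, computed with the old stamp. The compensator of these jumps has density $\sum_j\lambda_{ij}V_j$.

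Between jumps, in regime $i$, the stamp is first constant and larger than $t-h_i$, and then equal to $t-h_i$. Either phase may be empty. The functional $V$ is continuous at the change of phase, since its middle term vanishes there. Let $\cL^\circ$ denote $\cL$ without the sum over $j$.

While $\ell$ is constant, apply It\^o's formula to \eqref{state} and \eqref{err}, for each $r$ separately, and integrate in $r$. The three terms of $V$ have drifts
\begin{align*}
&-\Phi(P,X)[x]+\cL^\circ(P)[z]+P[\bar Kz],\\
&\big(\Phi(P,X)-\Phi^0(\Pi(t,\ell),X)\big)[\eps^\ell]+\cL^\circ(\Pi(t,\ell)-P)[\zeta^\ell]+(\Pi(t,\ell)-P)[\bar Kz],\\
&\int_\ell^t\big(\partial_t\Lambda[\eps^r]+\cL^\circ(\Lambda)[\zeta^r]\big)dr+(X-\Pi(t,\ell))[\bar Kz].
\end{align*}
The upper limit of the integral contributes nothing, because $\eps^t(t)=0$.

While $\ell=t-h_i$, the middle term of $V$ is zero. Instead, the moving lower limit of the integral contributes $-\Lambda_i(t,\ell)[\eps^\ell]$. By \eqref{Lambd} and $\Pi_i(t,\ell)=P_i$, this is exactly the second line above. So the sum of the three lines is the drift in both phases.

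The terms in $\bar Kz$ add up to $X[\bar Kz]$, and adding $\sum_j\lambda_{ij}V_j$ turns each $\cL^\circ$ into $\cL$. Adding the running cost then gives \eqref{Gam}. Given $\alpha$, the Brownian integrals have mean zero, by the well-posedness bounds and the Burkholder--Davis--Gundy inequality.

\emph{Step 2.} Differentiate the second identity in \eqref{sq} in $r$ at fixed $(\eps,\nu)$. This gives
\[
\big(\partial_rN(r)\big)[\zeta^r]=\big(\partial_r\R_{22}(r)\big)[\mu^r]-2\langle\R_{22}(r)\mu^r,\partial_r\Theta^0(r)\eps^r\rangle
=\frac{d}{dr}\Big(\R_{22}(r)[\mu^r]\Big).
\]
Since $N(\ell)[\zeta^\ell]=\R_{22}(\ell)[\mu^\ell]$ and $\mu^t=\tilde v$,
\[
\Gamma=N^P[z]-N^P[\zeta^\ell]+\R_{22}(X,X)[\tilde v].
\]
Finally, $\hat v^\ell=\Theta_2\hat x^\ell$, so $(u,v)-\Theta x=(\tilde u,\nu^\ell)-\Theta\eps^\ell$. The first identity in \eqref{sq} and $\R\Theta=-\cS$ give
\[
N^P[z]-N^P[\zeta^\ell]=\R_{11}[\tilde u]+2\langle\tilde u,\cS_1\eps^\ell+\R_{12}\nu^\ell\rangle .\qedhere
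\]
\end{proof}

\begin{theorem}\label{saddle}
Let (H1)--(H2) hold, and let \eqref{Ric} have a regular solution on $[s,T]$. Let $\beta^*(v)$ be the control produced by \eqref{fb}, and let $(u^*,v^*)$ be the inputs determined by $\tilde u=\tilde v=0$. Then, for every disturbance $v$ and every $u\in\U_{s,r_0}$,
\begin{equation}\label{sad}
J_\gamma(s,\xi;\beta^*(v),v)\le\E\,\Pi_{\alpha(s)}(s,r_0)[\xi]\le J_\gamma(s,\xi;u,v^*).
\end{equation}
In particular, the middle term equals $\max_v\inf_{u\in\U_{s,r_0}}J_\gamma(s,\xi;u,v)$. The disturbance $v^*$ is a function of $\xi$, $\alpha$ and the Brownian increments after $s$.
\end{theorem}

\begin{proof}
The first inequality is \eqref{id} with $\tilde u=0$, and it is an equality at $v=v^*$. The last assertion follows from the equations defining $v^*$.

For the second inequality, consider the trajectory with $\tilde u=\tilde v=0$. Let $\mathcal H_r$ be generated by the whole paths of $\alpha$ and $W$ and by $\Wb$ up to time $r\vee s$. For $r\ge r_0$, put $m^r(t)=\E[\eps^r(t)\mid\mathcal H_r]$. The error $\eps^r$ starts from zero at time $r\vee s$. Conditioning \eqref{err} on $\mathcal H_r$ removes the $d\Wb$ integral and commutes with the other two integrals. By \eqref{nu},
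\[
\E[\nu^r\mid\mathcal H_r]=\Theta^0(r)m^r+\int_r^t\partial_b\Theta^0(b)\,\E[m^b\mid\mathcal H_r]\,db .
\]
Gronwall's inequality for $\sup_{r\ge r_0}\E[|m^r(t)|^2\mid\alpha]$ gives $m^r=0$. Since $\mathcal G_t\vee\F_s\subset\mathcal H_\ell$, both $\eps^\ell$ and $\nu^\ell$ have zero mean given $\mathcal G_t\vee\F_s$ on the event $\{\ell\ge r_0\}$.

Now hold the process $v^*$ fixed and vary $u$ in $\U_{s,r_0}$. All processes in \eqref{id} are affine in $u$. The first variation of $J_\gamma$ at $u^*$ is therefore
\[
2\,\E\int_s^T\langle\delta\tilde u,\cS_1\eps^\ell+\R_{12}\nu^\ell\rangle\,dt,
\]
where the errors are those of the trajectory just considered. The variation $\delta\tilde u$ lies in $\U_{s,r_0}$, so this expression vanishes. By (H2), $J_\gamma$ is convex in $u$. Hence $u^*$ is a minimizer.
\end{proof}

\subsection{The exact criterion}

\begin{theorem}\label{main}
Let (H1)--(H2) hold and let $\gamma>0$. The following are equivalent.
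\begin{enumerate}
\item[(i)] Some strategy has gain less than $\gamma$.
\item[(ii)] The system \eqref{Ric} has a regular solution on $[0,T]$.
\end{enumerate}
In this case the regular solution is unique, and the linear feedback \eqref{pred}--\eqref{fb} of the delivered states has gain less than $\gamma$.
\end{theorem}

\begin{proof}
Assume (ii), and take $s=0$ and $\xi=0$. The feedback defines a strategy. By \eqref{id},
\[
J_\gamma(0,0;\beta^*(v),v)\le-c\|\tilde v\|^2
\]
for some $c>0$. Viewing $\tilde v$ as the input of the closed loop gives $\|v\|\le\kappa\|\tilde v\|$. So the gain is less than $\gamma$. Uniqueness follows from the max--min formula of Theorem \ref{saddle} and continuity.

Assume (i), with gain $g<\gamma$, and put $\delta=\gamma^2-g^2$. Choose $\kappa_0$ with the following property. For every $s$ and every $\xi=\xi_0\mathbf 1_{\{\alpha(s)=i\}}$ with $\xi_0\in\mathbb R^n$, some $u^\xi\in\U_{s,s}$ satisfies
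\begin{equation}\label{k0}
J(s,\xi;u^\xi,0)\le\kappa_0^2\,\E|\xi|^2 .
\end{equation}
On a finite horizon we can take $u^\xi=0$. Suppose that $s=T$, or that $0<s<T$ and a regular solution exists on $[s,T]$. We claim that
\begin{equation}\label{apriori}
0\le P(s)\le\Pi(s,r)\le X(s)\le\frac{\kappa_0^2\gamma^2}{\delta}I,\qquad \R_{22}(X(s),X(s))\le-\delta I .
\end{equation}
For $s=T$ all these matrices equal $G$, and \eqref{sad} holds trivially. Every regime has positive probability at time $s$, by irreducibility.

\emph{Step 1: bounds on the solution.} The case $s=T$ is immediate, so let $s<T$. The first inequality in \eqref{sad}, with $v=0$ and $r_0=-\infty$, gives $P(s)\ge0$. The ordering comes from Lemma \ref{Lam}.

Take $(s-\underline h)^+<r_0<s$ and $\xi=\xi_0\mathbf 1_{\{\alpha(s)=i\}}$. Let $v^*$ be as in Theorem \ref{saddle}, extended by zero to $[0,s]$. Lemma \ref{sign} with $s'=s$ gives a control $u$ with $J(s,0;u,v^*)\le g^2\|v^*\|^2$. Since $\ell(s)\le s-\underline h<r_0$, the condition $\ell_s(t)<r_0$ implies $\ell(t)<r_0$. So $u$ and $u+u^\xi$ belong to $\U_{s,r_0}$. By \eqref{sad} and the triangle inequality for $J^{1/2}$,
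\[
\E\,\Pi_{\alpha(s)}(s,r_0)[\xi]\le\big(\kappa_0(\E|\xi|^2)^{1/2}+g\|v^*\|\big)^2-\gamma^2\|v^*\|^2\le\frac{\kappa_0^2\gamma^2}{\delta}\E|\xi|^2 .
\]
Letting $r_0\uparrow s$ gives the upper bound on $X(s)$.

\emph{Step 2: the bound on $\R_{22}$.} Let $0<2\eta<\min(s,\underline h)$ and $r_0=s-2\eta$. Fix a regime $i$ and a vector $v_0\ne0$. On $[s-\eta,s]$ apply the pulse $v_\eta(t)=v_0\mathbf 1_{\{\alpha(t)=i\}}$, with zero control and $x(s-\eta)=0$. Let $\xi=x(s)$, and continue on $[s,T]$ with the disturbance $v^*$ that Theorem \ref{saddle} associates with $(s,r_0,\xi)$.

The combined disturbance $v$ satisfies the hypothesis of Lemma \ref{sign} with $s'=s-\eta$. The resulting control $u$ vanishes on $[0,s]$, because $\ell(s)<r_0$, and it belongs to $\U_{s,r_0}$. Hence
\begin{equation}\label{pulse}
\E\int_{s-\eta}^s\big(M[z]-\gamma^2|v_\eta|^2\big)dt+\E\,\Pi_{\alpha(s)}(s,r_0)[\xi]\le J_\gamma(0,0;u,v)\le-\delta\|v_\eta\|^2 .
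\end{equation}
During the pulse, $\E|x(t)|^2\le\kappa\|v_\eta\|^2$, so $\E\int_{s-\eta}^s|x|^2dt\le\kappa\eta\|v_\eta\|^2$. Apply It\^o's formula to $Y_{\alpha(t)}[x(t)]$ with the constant tuple $Y=\Pi(s,r_0)$. All terms containing $x$ are $O(\sqrt\eta)\|v_\eta\|^2$. Since $\Pi(s,r_0)\to X(s)$ as $\eta\to0$, the left side of \eqref{pulse} equals
\[
\Big(\frac{\R_{22}(X(s),X(s))[v_0]}{|v_0|^2}+o(1)\Big)\|v_\eta\|^2
\]
with $\R_{22}$ taken in regime $i$. This proves \eqref{apriori}.

\emph{Step 3: continuation.} For $t\le s$, the system \eqref{Ric} consists of the integrated equation for $P$ and
\[
\Pi_i(t,r)=\Pi_i(s,r)+\int_t^s\Big(\Phi_i^0(\Pi(t',r),X(t'))\mathbf 1_{\{t'-r<h_i\}}+\Phi_i(P(t'),X(t'))\mathbf 1_{\{t'-r\ge h_i\}}\Big)dt',
\]
with $X(t')=\Pi(t',t')$. By \eqref{blocks} and \eqref{apriori}, every pair of tuples between $0$ and $X(s)$ has $\R_{11}\ge R_1$ and $\R_{22}\le-\delta I$ at time $s$. On a neighborhood of this set of pairs, and for $t$ near $s$, the strict signs persist and $\Phi,\Phi^0$ are bounded and Lipschitz. The size of the neighborhood and the constants depend only on $\gamma$, $\delta$, $\kappa_0$ and the coefficients.

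The contraction principle in the supremum norm thus extends the regular solution to the left by a length independent of $s$. Starting at $s=T$ and repeating, we reach $0$.
\end{proof}

\begin{corollary}\label{cor}
Let (H1)--(H2) hold and let $h_i\ge T$ for all $i$, which is the information pattern of \cite{XS}. Then $\gamma^*$ is the gain of the zero control. For every $\gamma>\gamma^*$, the two Riccati equations of \cite{XS} are solvable and satisfy the sign conditions assumed there.
\end{corollary}

\begin{proof}
From a zero initial state, \eqref{fb} gives $u=0$, since $\ell\le0$. By Theorem \ref{main}, the zero control has gain less than every $\gamma>\gamma^*$. For $r\ge0$, all the functions $\Pi(\cdot,r)$ solve the same terminal value problem, so $\Pi(t,r)=X(t)$. Therefore $\dot X+\Phi^0(X,X)=0$ and $\dot P+\Phi(P,X)=0$. These are the equations of \cite{XS}, and regularity gives their sign conditions.
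\end{proof}

\section{The infinite-horizon problem}

Let the coefficients be independent of $t$, and put $J_\infty(\xi;u,v)=\E\int_0^\infty M[z]\,dt$. Disturbances are square-integrable on $[0,\infty)$, and controls are square-integrable on bounded intervals. Strategies and their gains are defined as before. We need a finite-cost condition.

\medskip
\noindent{\bf (S)} For each initial regime and each $\xi\in\mathbb R^n$, some control that vanishes while $\ell(t)<0$ has $J_\infty(\xi;u,0)<\infty$.
\medskip

\noindent This condition is necessary for a delayed feedback that starts at rest to give finite cost from every initial condition. Let $\gamma_\infty^*$ be the infimum of the gains if (S) holds, and $\infty$ otherwise.

In the age variable $\theta=t-r$, the stationary form of \eqref{Ric} is
\begin{equation}\label{ARE}
\left\{\begin{aligned}
&\Phi_i(P,X)=0,\qquad X=\Pi(0),\\
&\Pi_i'(\theta)+\Phi_i^0(\Pi(\theta),X)=0\quad(0\le\theta<h_i),\qquad \Pi_i(\theta)=P_i\quad(\theta\ge h_i).
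\end{aligned}\right.
\end{equation}
Once $P$ and $X$ are given, $\Pi$ is obtained by integrating an ordinary differential equation backward over $[0,\bar h]$. So \eqref{ARE} is a system of equations for $2D$ symmetric matrices. Regularity is defined as in Section 4.

\begin{theorem}\label{infinite}
Let (H2) hold, with coefficients independent of $t$.
\begin{enumerate}
\item[(i)] If $\gamma>\gamma^*_\infty$, then \eqref{ARE} has a regular solution with $P\ge0$.
\item[(ii)] If \eqref{ARE} has a regular solution with $P\ge0$, then the feedback \eqref{pred}--\eqref{fb} with $s=r_0=0$ satisfies
\begin{equation}\label{infb}
J_\infty(\xi;u,v)\le X_{\alpha(0)}[\xi]+\gamma^2\|v\|^2
\end{equation}
for every initial regime, every $\xi$ and every $v$. If, in addition, the $(x,u)$ principal block of $M$ is positive definite in each regime, then
\[
\E\int_0^\infty\Big(|x|^2+|u|^2+\sup_{\ell(t)\le r\le t}\E\big[|\hat x^r(t)|^2\mid\alpha\big]\Big)dt\le\kappa\big(|\xi|^2+\|v\|^2\big).
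\]
\end{enumerate}
Consequently, $\gamma_\infty^*$ is the infimum of those $\gamma$ for which \eqref{ARE} has a regular solution with $P\ge0$.
\end{theorem}

\begin{proof}
(i) Take a strategy of gain $g<\gamma$. Extending disturbances by zero and restricting controls gives a strategy of gain at most $g$ on each interval $[0,T]$, with $G=0$. Let $(P^T,\Pi^T,X^T)$ be the solution given by Theorem \ref{main}.

Choose controls as in (S) for each regime and each basis vector of $\mathbb R^n$, combine them linearly, and shift them to start at time $s$. This gives \eqref{k0} with $\kappa_0$ independent of $s$ and $T$. Hence \eqref{apriori} holds uniformly in $T$, with $\delta=\gamma^2-g^2$.

By uniqueness, $\Pi^T(t,r)$ depends only on $T-t$ and $t-r$. It is nondecreasing in $T$ by the max--min formula of Theorem \ref{saddle}, because extending a disturbance by zero can only increase $J_\gamma$. Therefore the limits
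\[
\Pi(\theta)=\lim_{T\to\infty}\Pi^T(t,t-\theta),\qquad P=\lim_{T\to\infty}P^T(t)
\]
exist and do not depend on $t$. They satisfy \eqref{apriori} with $X=\Pi(0)$. Dominated convergence in the integrated form of \eqref{Ric} gives $\Phi(P,X)=0$ and
\[
\Pi_i(\theta)=P_i+\int_\theta^{h_i}\Phi_i^0(\Pi(b),X)\,db,\qquad \theta\le h_i .
\]
This is a regular solution of \eqref{ARE}.

(ii) The function $\Pi(t,r)=\Pi(t-r)$ solves \eqref{Ric} without a terminal condition. The proofs of Lemma \ref{Lam} and of \eqref{id} apply with $T=\infty$ and any finite $t_1$. Since $P\ge0$, Lemma \ref{Lam} shows that $V\ge0$. Take $\tilde u=0$ and let $t_1\to\infty$. For some $c>0$,
\begin{equation}\label{diss}
J_\infty(\xi;u,v)+c\|\tilde v\|^2\le X_{\alpha(0)}[\xi]+\gamma^2\|v\|^2 .
\end{equation}
This proves \eqref{infb}, which implies (S) and $\gamma^*_\infty\le\gamma$.

Under the additional assumption, $|x|^2+|u|^2\le\kappa(M[z]+|v|^2)$. So \eqref{diss} bounds both $\|z\|$ and $\|\tilde v\|$. By \eqref{err} and \eqref{nu}, each error is driven only by $z$, $\tilde v$, itself and the errors with later stamps. For $t\ge\bar h$, all errors present at time $t$ started from zero within $[t-\bar h,t]$. Gronwall's inequality on this interval gives
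\[
\sup_{\ell(t)\le r\le t}\E\big[|\eps^r(t)|^2\mid\alpha\big]\le\kappa\,\E\Big[\int_{t-\bar h}^t\big(|z|^2+|\tilde v|^2\big)dt'\Bigm|\alpha\Big].
\]
Integrate in $t$ and use $\hat x^r=x-\eps^r$. The interval $[0,\bar h]$ is covered by the well-posedness bound.
\end{proof}

\section{Two examples}

An investor adjusts an exposure $x$ at rate $u$ against an adverse flow $v$. Returns are driven by a hidden factor, and the exposure is reported late:
\[
dx=(u+v)\,dt+\sigma x\,d\Wb,\qquad M[z]=x^2+\rho u^2,\qquad \rho>0 .
\]

\begin{example}[The delay margin at a given level]
Take one regime with latency $h$, and $\sigma\ne0$. Put $y=(1+\sigma^2X)^{1/2}$. Then \eqref{ARE} reads
\[
y^2=P^2(\rho^{-1}-\gamma^{-2}),\qquad -\Pi'=y^2+\gamma^{-2}\Pi^2,\qquad \Pi(h)=P,\qquad \Pi(0)=\frac{y^2-1}{\sigma^2}.
\]
The first equation forces $\gamma>\sqrt\rho$. With $\varphi=\arcsin(\sqrt\rho/\gamma)$, we obtain
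\[
P=\gamma y\tan\varphi,\qquad \Pi(\theta)=\gamma y\tan\big(\varphi+y(h-\theta)/\gamma\big).
\]
The condition at $\theta=0$ becomes $h=f(y)$, where
\[
f(y)=\frac\gamma y\Big(\arctan\frac{y^2-1}{\sigma^2\gamma y}-\arcsin\frac{\sqrt\rho}{\gamma}\Big).
\]
The function $f$ is negative at $y=1$, positive for large $y$, and tends to zero. So a regular solution with $P\ge0$ exists exactly when
\[
\gamma>\sqrt\rho\qquad\text{and}\qquad h\le h^*(\gamma):=\max_{y>1}f(y).
\]
Since $\arctan a\le a$ for $a\ge0$, we have $h^*(\gamma)<\sigma^{-2}$. Letting $\gamma\to\infty$ and then $y\to\infty$ shows that this bound is approached. Hence $\gamma^*_\infty<\infty$ if and only if $\sigma^2h<1$.

For $\sigma=0$, the same computation gives the deterministic condition $h<\gamma\arccos(\sqrt\rho/\gamma)$. Every delay then admits a finite level, but $\gamma^*_\infty\ge2h/\pi$.
\end{example}

\begin{example}[Random latency]
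Take $\sigma=0$, $\rho=1/2$ and $\gamma=1$. Let two regimes have the same dynamics and latencies $h_1<h_2$. Let $\lambda_{21}=5$, and let $\lambda_{12}>0$ be arbitrary. The algebraic equation is solved by $P_1=P_2=1$. On $[h_1,h_2]$ we have $\Pi_1=1$ and
\[
-\Pi_2'=1+\Pi_2^2+5(1-\Pi_2)=(\Pi_2-2)(\Pi_2-3),\qquad \Pi_2(h_2)=1 .
\]
Thus $1\le\Pi_2<2$ on that interval, however large $h_2$ is. On $[0,h_1]$, comparison for the cooperative system of two scalar equations gives
\[
1\le\Pi_i(\theta)\le\tan(\arctan2+h_1-\theta),
\]
provided $h_1<\arctan(1/2)$. For such $h_1$, Theorem \ref{infinite} gives $\gamma_\infty^*\le1$ for every $h_2$. A controller that treats the latency as always equal to $h_2$ has gain at least $2h_2/\pi$, by the previous example. The loss from designing for the largest latency is therefore unbounded.
\end{example}

\section{Conclusions}

For regime-switching It\^o systems whose state arrives with a regime-dependent latency, the finite-horizon $H_\infty$ problem is solvable exactly when \eqref{Ric} has a regular solution. The infinite-horizon level is determined by \eqref{ARE}. In both cases a linear predictor of the delivered states attains every level above the optimum over all causal strategies.

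The proofs use two features of the information pattern. The regime is observed without delay, and the delivered record of the state is complete and free of measurement noise. Delayed regimes, lost records and noisy outputs are not covered.

\begin{thebibliography}{99}
\bibitem{BB} T. Ba\c sar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed., Birkh\"auser, 1995.
\bibitem{DMS} V. Dragan, T. Morozan and A.-M. Stoica, \emph{Mathematical Methods in Robust Control of Linear Stochastic Systems}, 2nd ed., Springer, 2013.
\bibitem{GS} E. Gershon and U. Shaked, \emph{Advanced Topics in Control and Estimation of State-Multiplicative Noisy Systems}, Springer, 2013.
\bibitem{HP} D. Hinrichsen and A. J. Pritchard, Stochastic $H^\infty$, \emph{SIAM J. Control Optim.} 36 (1998), 1504--1538.
\bibitem{MZ} G. Meinsma and H. Zwart, On $H_\infty$ control for dead-time systems, \emph{IEEE Trans. Automat. Control} 45 (2000), 272--285.
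\bibitem{M} L. Mirkin, On the extraction of dead-time controllers and estimators from delay-free parametrizations, \emph{IEEE Trans. Automat. Control} 48 (2003), 543--553.
\bibitem{NR} K. M. Nagpal and R. Ravi, $H_\infty$ control and estimation problems with delayed measurements: state-space solutions, \emph{SIAM J. Control Optim.} 35 (1997), 1217--1243.
\bibitem{PB} Z. Pan and T. Ba\c sar, $H^\infty$ control of Markovian jump systems and solutions to associated piecewise-deterministic differential games, in \emph{New Trends in Dynamic Games and Applications}, Birkh\"auser, 1995.
\bibitem{SS} P. Seiler and R. Sengupta, An $H_\infty$ approach to networked control, \emph{IEEE Trans. Automat. Control} 50 (2005), 356--364.
\bibitem{SY} C. Stricker and M. Yor, Calcul stochastique d\'ependant d'un param\`etre, \emph{Z. Wahrsch. Verw. Gebiete} 45 (1978), 109--133.
\bibitem{Sun} J. Sun, Two-person zero-sum stochastic linear-quadratic differential games, \emph{SIAM J. Control Optim.} 59 (2021); arXiv:2005.11701.
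\bibitem{T} G. Tadmor, The standard $H_\infty$ problem in systems with a single input delay, \emph{IEEE Trans. Automat. Control} 45 (2000), 382--397.
\bibitem{U} V. A. Ugrinovskii, Robust $H_\infty$ control in the presence of stochastic uncertainty, \emph{Internat. J. Control} 71 (1998), 219--237.
\bibitem{XS} N. Xiang and J. Shi, Stochastic linear-quadratic optimal control problems with Markovian regime switching and $H_\infty$ constraint under partial information, arXiv:2601.04652, 2026.
\bibitem{XHH} L. Xiao, A. Hassibi and J. P. How, Control with random communication delays via a discrete-time jump system approach, \emph{Proc. American Control Conference}, 2000.
\bibitem{Yu} Z. Yu, An optimal feedback control-strategy pair for zero-sum linear-quadratic stochastic differential game: the Riccati equation approach, \emph{SIAM J. Control Optim.} 53 (2015), 2141--2167.
\bibitem{ZX} H. Zhang and J. Xu, Control for It\^o stochastic systems with input delay, \emph{IEEE Trans. Automat. Control} 62 (2017), 350--365.
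\bibitem{ZSCH} L. Zhang, Y. Shi, T. Chen and B. Huang, A new method for stabilization of networked control systems with random delays, \emph{IEEE Trans. Automat. Control} 50 (2005), 1177--1181.
\end{thebibliography}

\end{document}
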